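\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[A large dam beyond stable input]{Optimal control of a large dam\\ beyond the stable domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abramov studied the optimal load of a dam with compound Poisson input as the capacity tends to infinity, assuming finite third moments. We ask how far the existence of a limiting solution extends. The batch distribution and the shape of the release time distribution are fixed, with finite means and at least one infinite variance, and the water costs are bounded. The optimal cost then diverges, and we say that a limiting solution exists if the odds of flooding against emptiness converge under asymptotically optimal loads.

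If the limiting odds do not exceed their value at load one, we prove that the inflow per release belongs to the domain of attraction of a stable law. For larger odds this can fail. For every $\alpha\in(1,2)$ we construct damage costs and a log-periodic batch distribution, with tail of order $x^{-\alpha}$, for which a limiting solution exists although the inflow is attracted to no stable law.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The system and the control problem}
We use the dam model of Abramov \cite{A18}. Batches of water arrive at the points of a Poisson process of rate $\lambda$. Their sizes are independent copies of a positive integer random variable $\varsigma$ with finite mean, and $r_i=\Pr\{\varsigma=i\}$. Units of water leave one at a time, like customers of a single-server queue.

If the level just before a release is at most $L$, the release is \emph{normal}. The first release of a busy period is always normal. A normal release time is distributed as $\rho S/(\lambda\E\varsigma)$. Here $S>0$ has a fixed distribution with $\E S=1$, and the load $\rho>0$, called $\rho_1$ in \cite{A18}, is the control. The other releases have a fixed distribution $B_2$ with load $\rho_2\in(0,1)$. Release times are drawn independently of each other and of the input.

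As in the calculations of \cite{A07,A18}, $p_1$ is the long-run fraction of time during which the dam is empty, and $p_2$ is the fraction spent on releases of type $B_2$. The remaining time is divided among the normal levels in proportions $q_1,\dots,q_L$. The objective function and its infimum are
\begin{equation}\label{J}
J_L(\rho)=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i,\qquad J_L^*=\inf_{\rho>0}J_L(\rho),
\end{equation}
where $j_1,j_2>0$ are the damage coefficients and $c_i\ge0$ are the water costs. We write
$$
\gamma_1=j_1,\qquad \gamma_2=\frac{j_2\rho_2}{1-\rho_2},\qquad \kappa=\frac{\gamma_2}{\gamma_1+\gamma_2}\in(0,1).
$$
A sequence of loads $\rho(L)$ is \emph{asymptotically optimal} if $J_L(\rho(L))/J_L^*\to1$.

A solution in \cite{A18} is such a sequence for which both $L[\rho(L)-1]$ and $J_L(\rho(L))$ converge. With infinite variance the cost diverges, so we need a notion that does not depend on a normalization. Consider the \emph{odds}
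$$
a_L(\rho)=\frac{1-\rho_2}{\rho_2}\cdot\frac{p_2}{p_1}.
$$
We say that the problem has a \emph{limiting solution with odds $a$} if $a_L(\rho(L))\to a<\infty$ for some asymptotically optimal sequence. The difference $a_L(\rho)-1$ has the sign of $\rho-1$ (Lemma \ref{exact}). Thus $a<1$, $a=1$ and $a>1$ correspond to the three types of solution in \cite{A18}, where the limit of $L[\rho(L)-1]$ is negative, zero or positive.

\subsection{Motivation and related literature}
The problem was posed in \cite{A07} for Poisson input without water costs. The extension in \cite{A18} assumes third moments and, for loads below one, a condition of Cram\'er type. Remark 3.5 there suggests that these assumptions can be avoided. The present paper concerns the point at which the existence of a solution actually breaks down.

The natural candidate is the boundary of the stable domains of attraction. Heavy traffic theory for stable input is well developed. See Boxma and Cohen \cite{BC} and Whitt \cite{Wh} for queues, Bertoin \cite{Be} for the two-sided exit problem, and Andersen and Asmussen \cite{AA} for loss rates at zero drift. It is therefore no surprise that stable attraction is sufficient for a limiting solution. Our main results are about necessity, and the answer depends on the type of solution. Stable attraction is necessary when $a\le1$, and it is not necessary in general when $a>1$.

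A theorem that deduces regular variation from the convergence of a ratio is called Mercerian. The theorems of Drasin, Shea and Jordan treat the ratio of a function to a fixed linear transform of it \cite[Ch.~5]{BGT}, \cite{BI}. The converse theorem of Darling and Kac \cite{DK} assumes convergence of a whole distribution. Neither covers our situation: only one number is known to converge, it is nonlinear in the input, and it is evaluated at an implicitly defined load. Log-periodic tails normally produce oscillating limits, as in Kevei and Terhesiu \cite{KT}. In our example the periodic factor is tuned so that optimization of the load removes the oscillation from the odds.

Three ideas are borrowed. The proof of necessity adapts the sliding method of Berestycki and Nirenberg \cite{BN}. The example uses the Lyapunov--Schmidt reduction familiar from Hopf bifurcation \cite{CR}. The critical frequency is found by balancing an exponential term against an algebraic one, as in Mahler's work on the zeros of incomplete gamma functions \cite{Ma}. No theorem of \cite{A07,A18} is used in the proofs.

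\subsection{Plan of the paper}
Section \ref{S2} introduces the exact formulae and the limiting objects, and Section \ref{S3} states the results. Sections \ref{S4} and \ref{S5} reduce the control problem to two functional equations. Section \ref{S6} solves them for $a\le1$, and Section \ref{S7} constructs the example. The two longest proofs are collected in Section \ref{S8}.

\section{Method of analysis}\label{S2}

\subsection{Exact formulae}
Put $R(z)=\E z^{\varsigma}$ and $\theta=\theta(z)=(1-R(z))/\E\varsigma$. The inflow during a normal release has generating function $U_\rho(z)=\E\ee^{-\rho\theta S}$. Its tail probabilities have generating function $\overline U_\rho(z)=(1-U_\rho(z))/(1-z)$. Define $N_n=N_n(\rho)$ by $N_{-1}=0$ and
\begin{equation}\label{N}
\sum_{n\ge0}(N_n-N_{n-1})z^n=\frac{\theta}{1-z}\cdot\frac{U_\rho}{1-\overline U_\rho}
=\frac{\theta}{1-z}\Big(1+z\sum_{k\ge1}\overline U_\rho^{\,k}\Big).
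\end{equation}
The series $\theta/(1-z)$ has nonnegative coefficients, and those of $\overline U_\rho$ increase with $\rho$. Hence $N_n$ is nondecreasing in both $n$ and $\rho$.

\begin{lem}\label{exact} For all $L\ge1$ and $\rho>0$,
$$
p_1=\frac{1-\rho_2}{1+(\rho-\rho_2)N_L},\qquad p_2=\rho_2(1-p_1N_L),\qquad a_L=1+(\rho-1)N_L.
$$
\end{lem}

\begin{proof}
The levels left by departures form a Markov chain, which is positive recurrent because $\rho_2<1$. Let $\pi$ be its stationary distribution. The balance equations for the states $0,\dots,L-1$ determine $\pi_n/\pi_0$ for $n\le L$, and they are the equations of the ordinary $M^X/G/1$ queue. The generating function $u$ of the formal solution satisfies $zu=U_\rho(R+u-1)$, so $u$ equals $\E\varsigma$ times \eqref{N}.

Departures occur at rate $\lambda\E\varsigma$ and idle periods have mean $1/\lambda$. Therefore $p_1=\pi_0\E\varsigma$ and $\pi_0+\dots+\pi_L=p_1N_L$. The fractions of time spent on the two types of release are $\rho p_1N_L$ and $p_2=\rho_2(1-p_1N_L)$. Together with $p_1$ they sum to one, which gives the formulae.
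\end{proof}

In particular,
\begin{equation}\label{balance}
\frac{1-\rho_2}{\rho_2}\,p_2-p_1=(\rho-1)\Big(1-\frac{p_2}{\rho_2}\Big).
\end{equation}

\subsection{Limit exponents}\label{S2.2}
Let $\xi$ be the inflow during a normal release at load one, so that $\E z^\xi=U_1(z)$ and $\E\xi=1$. The following condition is in force throughout.

\begin{cond}\label{cond}
$\E\xi^2=\infty$; equivalently, $\E\varsigma^2+\E S^2=\infty$. The costs $c_i$ are bounded uniformly in $i$ and $L$.
\end{cond}

Let $\chi(t)=\ee^{-t}-1+t$ and
$$
\Phi(s)=1-\overline U_1(\ee^{-s})=\sum_{k\ge1}\Pr\{\xi>k\}(1-\ee^{-sk}),\qquad \delta_L=\Phi(1/L).
$$
Then $\delta_L\to0$ and $(1-\ee^{-s})\Phi(s)=\E\chi(s\xi)-\chi(s)$. By Condition \ref{cond},
\begin{equation}\label{Phi}
s\Phi(s)\sim\E\chi(s\xi)\quad(s\downarrow0),\qquad L\delta_L\to\infty.
\end{equation}
Write $\xi\in\mathrm{DA}(\alpha)$ if $\xi$ is in the domain of attraction of a stable law of index $\alpha$. For $1<\alpha\le2$ this holds if and only if $\E\chi(s\xi)$ is regularly varying at zero with index $\alpha$ \cite[Theorems 8.1.6 and 8.3.1]{BGT}.

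Let $\cB$ be the class of nonzero finite functions on $(0,\infty)$ of the form
$$
\varphi(s)=d+vs+\int_0^\infty(1-\ee^{-sx})\nu(x)\dd x,
$$
where $d,v\ge0$ and $\nu\ge0$ is nonincreasing. We give $\cB$ the topology of pointwise convergence. By concavity this is locally uniform convergence.

The function $\varphi_L(s)=\Phi(s/L)/\delta_L$ is the integral of $(1-\ee^{-sx})/(1-\ee^{-x})$ against a probability measure on the compact interval $[0,\infty]$. So every subsequence of $(\varphi_L)$ has a convergent subsequence. The limits belong to $\cB$ because $\Pr\{\xi>k\}$ is nonincreasing.

Let $\cS$ be the set of these limits. It is compact, and $\varphi(1)=1$ on $\cS$. Replacing $L$ by $\lfloor xL\rfloor$ shows that $\cS$ is invariant under the \emph{rescalings}
$$
\varphi\mapsto\varphi^{x},\qquad \varphi^x(s)=\varphi(s/x)/\varphi(1/x),\qquad x>0.
$$
By \eqref{Phi} and the monotonicity of $\Phi$, for $0<\beta\le1$,
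\begin{equation}\label{DA}
\cS=\{s^\beta\}\quad\Longleftrightarrow\quad\xi\in\mathrm{DA}(1+\beta).
\end{equation}

\subsection{Scale functions}
Each $\varphi\in\cB$ is the Laplace exponent of a possibly killed subordinator. Let $T_x$ be its first passage time above $x$. For $C<\varphi(\infty)$ put
\begin{equation}\label{W}
W_C(x)=W_C^\varphi(x)=\E\int_0^{T_x}\ee^{Ct}\dd t.
\end{equation}
Whenever $\varphi(s)>C$, we have
\begin{equation}\label{LT}
\int_{[0,\infty)}\ee^{-sx}\dd W_C(x)=\frac1{\varphi(s)-C}.
\end{equation}
For $C\ge\varphi(\infty)$ we set $W_C=\infty$.

Thus $W_C$ is the scale function of the L\'evy process without positive jumps whose Laplace exponent is $s(\varphi(s)-C)$. We need the following facts \cite[Theorem 8.1]{Ky}. The function $W_C$ is continuous on $[0,\infty)$, and it is strictly increasing unless $\varphi$ is constant. For $0<y<x$, the ratio $W_C(y)/W_C(x)$ is the probability that the process started at $y$ reaches $x$ before falling below zero.

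By \eqref{LT} and the continuity theorem \cite[XIII.1, Theorem 2a]{Fe}, $W_C^\varphi(x)$ is jointly continuous in $\varphi\in\cB$, $C<\varphi(\infty)$ and $x>0$. So is $W_C^{*2}(x)$, where $*$ denotes Stieltjes convolution. For $x>0$, the quantity $1+CW_C(x)=\E\ee^{CT_x}$ is positive and strictly increasing in $C$. Also,
\begin{equation}\label{scaling}
W_C^{\psi}(y)=bW_{bC}^\varphi(xy)\qquad\text{if }\psi(s)=\varphi(s/x)/b.
\end{equation}
Finally, \eqref{LT} gives $W_{C+h}-W_C=hW_{C+h}*W_C$. Hence
\begin{equation}\label{series}
W_{C+h}(x)=\sum_{k\ge0}h^kW_C^{*(k+1)}(x)
\end{equation}
for small $|h|$ and for all $0\le h<\varphi(\infty)-C$. In particular, $\partial_CW_C=W_C^{*2}$ and $\partial_C^2W_C=2W_C^{*3}$.

\section{Main results}\label{S3}

All statements assume Condition \ref{cond}. The first one explains why the normalization of \cite{A18} has to be given up.

\begin{prop}\label{lower}
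Let $M_L=\E[\xi\min(\xi,L)]$. Then
$$
\frac{\min(\gamma_1,\gamma_2)}{\ee^2}\le\liminf_{L\to\infty}\frac{J_L^*}{M_L}\le\limsup_{L\to\infty}\frac{J_L^*}{M_L}<\infty.
$$
\end{prop}

Let $E_\beta(z)=\sum_{k\ge0}z^k/\Gamma(1+k\beta)$ be the Mittag-Leffler function.

\begin{thm}\label{rigid}
\textup{(i)} If $\xi\in\mathrm{DA}(1+\beta)$ with $0<\beta\le1$, then a limiting solution exists for all $j_1,j_2>0$. Its odds are $E_\beta(C)$, where $C$ is the unique real minimizer of
$$
C\,\frac{\gamma_1+\gamma_2E_\beta(C)}{E_\beta(C)-1}
$$
\textup{(}defined at zero by continuity\textup{)}.

\textup{(ii)} If for one pair $j_1,j_2>0$ there is a limiting solution with odds $a\le1$, then $\xi\in\mathrm{DA}(\alpha)$ for some $\alpha\in(1,2]$.
\end{thm}

The restriction $a\le1$ cannot be dropped.

\begin{thm}\label{example}
Let $\alpha\in(1,2)$ and $a_0>1$, and let $S$ have finite variance. There exist $\omega>0$, $\kappa\in(0,1)$, $a>a_0$ and a positive, continuous, nonconstant $2\pi$-periodic function $f$ such that
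\begin{equation}\label{batch}
r_i=i^{-1-\alpha}f(\omega\log i),\qquad i=1,2,\dots,
\end{equation}
is a batch distribution with the following properties.

\textup{(i)} The inflow $\xi$ belongs to no stable domain of attraction.

\textup{(ii)} If the damage coefficients satisfy $\gamma_2/(\gamma_1+\gamma_2)=\kappa$, then $a_L(\rho(L))\to a$ for every asymptotically optimal sequence.
\end{thm}

\begin{rem}
The construction gives large odds. We do not determine how close to one the odds of such an example can be.
\end{rem}

\section{Asymptotics of the stationary probabilities}\label{S4}

\begin{lem}\label{limit}
Suppose that, along a subsequence, $\varphi_L\to\varphi$ and $(\rho(L)-1)/\delta_L\to C\in\mathbb R$. Then, along this subsequence,
$$
\delta_LN_L\to W_C(1),\qquad \frac{p_1}{\delta_L}\to\frac1{W_C(1)},\qquad
\frac{1-\rho_2}{\rho_2}\cdot\frac{p_2}{\delta_L}\to C+\frac1{W_C(1)}.
$$
\end{lem}

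\begin{proof}
Take $z=\ee^{-s/L}$. Then $\theta\le1-z$ and $\theta\sim1-z$. We have
$$
U_\rho-U_1=(1-\rho)\theta+\E[\chi(\rho\theta S)-\chi(\theta S)].
$$
Since $\chi(t)/t$ increases and $\chi(t)/t^2$ decreases, $\chi(\rho t)/\chi(t)$ lies between $\rho$ and $\rho^2$. Moreover $\E\chi(\theta S)=U_1-1+\theta\le U_1-z$. The expectation in the display is therefore $o(U_1-z)$, and
$$
\frac{1-\overline U_\rho(z)}{\delta_L}=\frac{U_\rho(z)-z}{(1-z)\delta_L}\longrightarrow\varphi(s)-C.
$$

If $C<\varphi(\infty)$, this limit is positive for all large $s$. For such $s$ the series \eqref{N} eventually converges, and its product with $\delta_L$ tends to $1/(\varphi(s)-C)$. The continuity theorem gives $\delta_LN_L\to W_C(1)$.

If $C\ge\varphi(\infty)$, monotonicity in $\rho$ gives
$$
\liminf\delta_LN_L\ge W_{C'}(0)=\frac{1}{\varphi(\infty)-C'}
$$
for every $C'<\varphi(\infty)$, so $\delta_LN_L\to\infty$. In both cases the other two limits follow from Lemma \ref{exact}.
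\end{proof}

\section{The limiting objective function}\label{S5}

\subsection{Convergence of optimal controls}
For $\varphi\in\cS$ define
$$
F_\varphi(C)=\frac{\gamma_1}{W_C(1)}+\gamma_2\Big(C+\frac1{W_C(1)}\Big),\qquad C\in\mathbb R.
$$
Both terms are nonnegative. In the setting of Lemma \ref{limit} we have $J_L(\rho(L))/(L\delta_L)\to F_\varphi(C)$, since the water costs are bounded and $L\delta_L\to\infty$.

\begin{lem}\label{opt}
The function $F_\varphi$ is convex, and its minimizer is unique if $\varphi(\infty)=\infty$. If $\rho(L)$ is asymptotically optimal and $\varphi_L\to\varphi$ along a subsequence, then $(\rho(L)-1)/\delta_L$ is bounded along it, and each of its limit points minimizes $F_\varphi$.
\end{lem}

\begin{proof}
Increasing $C$ lowers the drift of the L\'evy process. So the exit probability $W_C(y)/W_C(1)$ is nonincreasing in $C$ for $y\le1$. Differentiating in $C$ gives
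$$
W_C^{*2}(y)W_C(1)\le W_C(y)W_C^{*2}(1),\qquad 0\le y\le1.
$$
Convolution with $W_C$ yields $W_C^{*3}(1)W_C(1)\le W_C^{*2}(1)^2$, that is, $\partial_C^2(1/W_C(1))\ge0$. If $\varphi(\infty)$ is finite, $1/W_C(1)$ decreases to zero there, so its extension by zero is also convex. If $\varphi(\infty)=\infty$, then $F_\varphi$ is real analytic by \eqref{series} and is not constant. It therefore has no interval of minimizers.

Along the subsequence, $J_L^*\le J_L(1)=O(L\delta_L)$. Hence $p_1$ and $p_2$ are $O(\delta_L)$ at the load $\rho(L)$, and \eqref{balance} gives $\rho(L)-1=O(\delta_L)$. Comparison with the loads $1+C'\delta_L$, $C'\in\mathbb R$, proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
By Lemma \ref{opt}, every subsequence has a further subsequence along which $J_L^*/(L\delta_L)\to\min F_\varphi<\infty$ for some $\varphi\in\cS$. Taking $s=1$ in \eqref{LT} gives $1/W_C(1)\ge(1-C)/\ee$ for $C<1$. Thus, for every $C$, one of the numbers $1/W_C(1)$ and $C+1/W_C(1)$ is at least $1/\ee$. So $F_\varphi\ge\min(\gamma_1,\gamma_2)/\ee$. It remains to use \eqref{Phi} and the bounds $\ee^{-1}\min(t,t^2)\le\chi(t)\le\min(t,t^2)$.
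\end{proof}

\subsection{Two functional equations}
Call $\varphi\in\cB$ \emph{$(a,\kappa)$-balanced} if for every $x>0$ there is $C=C_\varphi(x)<\varphi(\infty)$ such that
\begin{equation}\label{eqs}
1+CW_C(x)=a,\qquad W_C^{*2}(x)=\kappa W_C(x)^2.
\end{equation}
The first equation determines $C_\varphi(x)$ uniquely. By \eqref{scaling}, the property is preserved when $\varphi(s)$ is replaced by $\varphi(s/x)/b$. A constant $\varphi$ is never balanced, since it has $W_C^{*2}=W_C^2$.

\begin{prop}\label{reduce}
If there is a limiting solution with odds $a$, then every $\varphi\in\cS$ is $(a,\kappa)$-balanced. Conversely, if every $\varphi\in\cS$ is unbounded and $(a,\kappa)$-balanced, then $a_L(\rho(L))\to a$ for every asymptotically optimal sequence.
\end{prop}

\begin{proof}
For $C<\varphi(\infty)$,
\begin{equation}\label{deriv}
F_\varphi'(C)=(\gamma_1+\gamma_2)\Big(\kappa-\frac{W_C^{*2}(1)}{W_C(1)^2}\Big).
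\end{equation}
Given $\varphi\in\cS$, choose a subsequence along which $\varphi_L\to\varphi$ and $(\rho(L)-1)/\delta_L$ tends to a minimizer $C$ of $F_\varphi$. Lemmas \ref{exact} and \ref{limit} give $a_L\to1+CW_C(1)$. Since $\varphi(\infty)\ge1$, a finite limit forces $C<\varphi(\infty)$. Then $F_\varphi'(C)=0$, and \eqref{eqs} holds at $x=1$. Applying this to $\varphi^x\in\cS$ gives \eqref{eqs} at every $x$.

Conversely, by \eqref{deriv} and Lemma \ref{opt}, $C_\varphi(1)$ is the only minimizer of $F_\varphi$. So every subsequence of $a_L(\rho(L))$ has a further subsequence tending to $a$.
\end{proof}

\section{Limiting solutions and their properties}\label{S6}

\subsection{A comparison lemma}
Fix $a\le1$ and $\kappa\in(0,1)$. In this subsection ``balanced'' means $(a,\kappa)$-balanced. For balanced $\varphi$ we have $C_\varphi(x)\le0$. Put
\begin{align*}
\Omega_\varphi&=\{(C,x):x>0,\ C_\varphi(x)\le C\le0\}\\
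&=\{(C,x):x>0,\ C\le0,\ 1+CW^\varphi_C(x)\ge a\}.
\end{align*}
The second description shows that
\begin{equation}\label{down}
(C,x)\in\Omega_\varphi,\ 0<y\le x\quad\Longrightarrow\quad(C,y)\in\Omega_\varphi.
\end{equation}

Let $\psi$ also be balanced, and let $C\le0$. Multiplying $\psi$ by $\tau>0$ divides its passage times by $\tau$. By \eqref{W}, $W_C^{\tau\psi}(x)$ therefore decreases strictly and continuously in $\tau$, from $1/|C|\in(0,\infty]$ to zero. So a unique number $\tau=\tau_{\varphi,\psi}(C,x)>0$ satisfies
$$
W_C^{\tau\psi}(x)=W_C^\varphi(x).
$$
Both $\tau_{\varphi,\psi}(C,x)$ and $C_\varphi(x)$ are continuous in all their arguments, being the roots of continuous, strictly monotone equations.

\begin{lem}\label{touch}
Suppose that the restriction of $\tau_{\varphi,\psi}$ to $\Omega_\varphi\cap\{x\le x_0\}$ attains its maximum or its minimum $\tau_0$ at a point $(C_0,x_0)$. Then $W_0^\psi=\tau_0W_0^\varphi$ on $[0,x_0]$.
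\end{lem}

\begin{proof}
Replacing $\psi$ by $\tau_0\psi$, we may assume $\tau_0=1$. We treat the maximum; for the minimum all signs are reversed. The difference $\Delta(C,x)=W_C^\varphi(x)-W_C^\psi(x)$ is nonnegative on $\Omega_\varphi\cap\{x\le x_0\}$ and vanishes at $(C_0,x_0)$. By \eqref{series},
\begin{equation}\label{dDelta}
\begin{aligned}
\partial_C\Delta(C_0,x_0)&=(W^\varphi_{C_0})^{*2}(x_0)-(W^\psi_{C_0})^{*2}(x_0)\\
&=\int_{[0,x_0]}\Delta(C_0,x_0-y)\dd(W_{C_0}^\varphi+W_{C_0}^\psi)(y).
\end{aligned}
\end{equation}

We claim that this derivative is at most zero. If $C_0>C_\varphi(x_0)$, this holds because $\Delta(\cdot,x_0)\ge0$ immediately to the left of $C_0$. If $C_0=C_\varphi(x_0)$, then $1+C_0W_{C_0}^\psi(x_0)=a$, so $C_0=C_\psi(x_0)$ as well. The second equation in \eqref{eqs}, for $\varphi$ and for $\psi$, then shows that the derivative is zero.

By \eqref{down}, the integrand in \eqref{dDelta} is nonnegative. It is continuous, and the integrator is strictly increasing. Hence $\Delta(C_0,\cdot)=0$ on $[0,x_0]$. Now apply \eqref{series} with $h=-C_0$.
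\end{proof}

Call $\varphi$ \emph{dyadic with factor $b$} if $\varphi(2s)=b\varphi(s)$ for all $s>0$. By \eqref{LT}, this is equivalent to $W_0(2x)=bW_0(x)$ for all $x>0$.

\begin{lem}\label{dyadic}
There is at most one balanced dyadic function with $\varphi(1)=1$.
\end{lem}

\begin{proof}
Let $\varphi$ and $\psi$ be two such functions, with factors $b\le b'$. By \eqref{scaling}, the map $(C,x)\mapsto(bC,x/2)$ is a bijection of $\Omega_\varphi$, and
$$
W^\varphi_{bC}(x/2)=b^{-1}W_C^\varphi(x),\qquad W_{bC}^{\tau\psi}(x/2)=b^{-1}W_C^{(\tau b'/b)\psi}(x).
$$
Consequently
$$
\tau_{\varphi,\psi}(bC,x/2)=\frac b{b'}\,\tau_{\varphi,\psi}(C,x)\le\tau_{\varphi,\psi}(C,x).
$$
The supremum of $\tau_{\varphi,\psi}$ over $\Omega_\varphi\cap\{x\le1\}$ is thus attained in the compact part where $1/2\le x\le1$. By Lemma \ref{touch}, $W_0^\psi$ and $W_0^\varphi$ are proportional on $[0,1/2]$. It follows that $b=b'$, and then that they are proportional everywhere. The normalization gives $\varphi=\psi$.
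\end{proof}

\subsection{Proof of Theorem \ref{rigid}}
(i) Here $\cS=\{s^\beta\}$ by \eqref{DA}, and \eqref{LT} gives $1+CW_C(x)=E_\beta(Cx^\beta)$. The function in the statement is $F_{s^\beta}$. By Lemma \ref{opt} it has a unique minimizer $C$. By \eqref{deriv} and scaling, $s^\beta$ is $(E_\beta(C),\kappa)$-balanced, so Proposition \ref{reduce} applies.

(ii) By Proposition \ref{reduce}, all members of $\cS$ are balanced. Consider the numbers
$$
\tau_{\varphi,\varphi(\cdot/2)}(C,x),\qquad \varphi\in\cS,\quad(C,x)\in\Omega_\varphi.
$$
By \eqref{scaling}, such a number does not change when $(\varphi,C,x)$ is replaced by $(\varphi^x,C/\varphi(1/x),1)$. The set of triples with $x=1$ is compact. So these numbers have a maximum $\tau^+$ and a minimum $\tau^-$, both attained with $x=1$.

Lemma \ref{touch} provides $\varphi\in\cS$ with $W^\varphi_0(2x)=\tau^+W^\varphi_0(x)$ for $x\le1$. For $t=2^{-n}$, the rescaling $\varphi^t$ satisfies the same identity for $x\le2^n$. Any limit point of these rescalings is a dyadic member of $\cS$ with factor $\tau^+$. In the same way, $\cS$ has a dyadic member with factor $\tau^-$. Lemma \ref{dyadic} gives $\tau^+=\tau^-$.

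Since $\tau_{\varphi,\varphi(\cdot/2)}(0,x)=W_0^\varphi(2x)/W_0^\varphi(x)$, every member of $\cS$ is now dyadic. By Lemma \ref{dyadic} again, $\cS$ consists of one function $\varphi$. Invariance under rescaling gives $\varphi(st)=\varphi(s)\varphi(t)$. As $\varphi$ is nondecreasing, concave and not constant, $\varphi(s)=s^\beta$ with $0<\beta\le1$. The conclusion follows from \eqref{DA}. \qed

\subsection{A corollary}

\begin{cor}
\textup{(i)} If $\xi\notin\mathrm{DA}(\alpha)$ for every $\alpha\in(1,2]$, then no limiting solution exists once $j_2/j_1$ is large enough. Hence a limiting solution exists for all $j_1,j_2>0$ if and only if $\xi\in\mathrm{DA}(\alpha)$ for some $\alpha\in(1,2]$.

\textup{(ii)} The load $\rho(L)\equiv1$ is asymptotically optimal if and only if $\xi\in\mathrm{DA}(\alpha)$ for some $\alpha\in(1,2]$ and $\kappa=\Gamma(\alpha)^2/\Gamma(2\alpha-1)$.
\end{cor}

\begin{proof}
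(i) If $\cS$ contains a constant, Proposition \ref{reduce} excludes limiting solutions altogether. Otherwise each $W_0^\varphi$ is strictly increasing, and compactness gives
$$
\kappa_0=\max_{\varphi\in\cS}\frac{W_0^{*2}(1)}{W_0(1)^2}<1.
$$
For $\kappa>\kappa_0$, convexity and \eqref{deriv} show that all minimizers of all $F_\varphi$ are negative. A limiting solution would then have $a<1$, contrary to Theorem \ref{rigid}(ii). The second assertion follows from the first and Theorem \ref{rigid}(i).

(ii) Since $a_L(1)=1$, Theorem \ref{rigid}(ii) reduces the question to the case $\cS=\{s^\beta\}$. There $W_0^{*k}(1)=1/\Gamma(1+k\beta)$, and the stated equality means $F'_{s^\beta}(0)=0$.
\end{proof}

For $\alpha=2$, part (ii) reads $j_1=j_2\rho_2/(1-\rho_2)$. This is the criterion given in \cite{A07} under finite moments.

\section{Example of log-periodic batches}\label{S7}

We now prove Theorem \ref{example}. Fix $\beta=\alpha-1\in(0,1)$. We look for a solution of \eqref{eqs} of the form
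\begin{equation}\label{ansatz}
W_0(x)=V(x):=\frac{x^\beta P(\omega\log x)}{\Gamma(1+\beta)},\qquad C(x)=x^{-\beta}Q(\omega\log x),
\end{equation}
with $P$ close to $1$ and $Q$ close to a constant $\zeta^\beta$. Both functions will lie in the Banach algebra $X$ of real $2\pi$-periodic functions $P(t)=\sum_n\widehat P_n\ee^{\ii nt}$ with finite norm
$$
\|P\|=\sum_n(1+|n|)^5|\widehat P_n|.
$$

\subsection{The linearized equations}
For $\zeta>0$, imaginary $\sigma$ and $j=1,2$, put
$$
G_j(\sigma)=\sum_{k\ge1}\frac{k^j\zeta^{k\beta}}{\Gamma(1+k\beta+\sigma)},\qquad
g(\sigma)=\frac{\Gamma(1+\beta+\sigma)}{\Gamma(1+\beta)},
$$
$$
m=\frac{G_2(0)}{G_1(0)}>1,\qquad D(\sigma,\zeta)=g(\sigma)\big[G_2(\sigma)-mG_1(\sigma)\big].
$$
As Section \ref{S8} shows, a perturbation of frequency $\omega$ solves the linearization of \eqref{eqs} when $D(\ii\omega,\zeta)=0$.

\begin{lem}\label{zero}
There are closed discs $\cD$ in the quadrant $\omega,\zeta>0$, with $\min_\cD\zeta$ arbitrarily large, such that:

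\textup{(a)} $D(\ii\omega,\zeta)$ does not vanish on $\partial\cD$ and has nonzero winding number along it;

\textup{(b)} $D(\ii n\omega,\zeta)\ne0$ on $\cD$ for all integers $n$ with $|n|\ge2$;

\textup{(c)} $g(\ii n\omega)G_j(\ii n\omega)\to\zeta^\beta/\Gamma(1+\beta)$ as $|n|\to\infty$, uniformly on $\cD$.
\end{lem}

\subsection{An exact periodic solution}

\begin{lem}\label{hopf}
Let $\cD$ be as in Lemma \ref{zero}. For every sufficiently small $\varepsilon>0$ there exist $(\omega,\zeta)\in\cD$ and $P,Q\in X$ with
$$
\widehat P_0=1,\qquad\widehat P_1=\varepsilon,\qquad\|P-1\|+\|Q-\zeta^\beta\|=O(\varepsilon),
$$
such that, in the notation \eqref{ansatz}, the sums
\begin{equation}\label{Psi}
\Psi_j=\sum_{k\ge1}k^jC(x)^kV^{*k}(x),\qquad j=0,1,
\end{equation}
do not depend on $x>0$. Moreover $1+\Psi_0=E_\beta(\zeta^\beta)+O(\varepsilon)$.
\end{lem}

Both lemmas are proved in Section \ref{S8}.

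\subsection{Proof of Theorem \ref{example}}
Take $P$ and $Q$ from Lemma \ref{hopf}. The constants below depend only on $\beta$ and $\cD$.

\smallskip
\emph{Step 1: $V$ is a scale function.} The Laplace--Stieltjes transform of $V$ is
$$
s^{-\beta}\sum_n\widehat P_n\,g(\ii n\omega)\,s^{-\ii n\omega}.
$$
The weights $\mu_n=(1+|n|)^3\ee^{\pi\omega|n|/2}$ are submultiplicative, so the sequences summable against them form a Banach algebra under convolution. By Stirling's formula,
$$
|g(\ii n\omega)|\,\mu_n\le\mathrm{const}\cdot(1+|n|)^5,\qquad
|\Gamma(-\alpha+\ii n\omega)|^{-1}\le\mathrm{const}\cdot\mu_n.
$$
By the first bound, the sequence $\widehat P_ng(\ii n\omega)$ is within $O(\varepsilon)$ of the unit of this algebra. So for small $\varepsilon$ the reciprocal of the transform of $V$ is
$$
\varphi(s)=\sum_nh_ns^{\beta-\ii n\omega},\qquad |h_0-1|+\sum_{n\ne0}|h_n|\mu_n=O(\varepsilon).
$$
For $1<\operatorname{Re}w<2$ we have $\int_0^\infty\chi(sx)x^{-1-w}\dd x=\Gamma(-w)s^w$. The second bound lets us apply this term by term, which gives
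\begin{equation}\label{levy}
s\varphi(s)=\int_0^\infty\chi(sx)\frac{f_0(\omega\log x)}{x^{1+\alpha}}\dd x,\qquad
f_0(t)=\sum_n\frac{h_n\ee^{\ii nt}}{\Gamma(-\alpha+\ii n\omega)}.
\end{equation}

The function $f_0$ is real and continuous, and it is uniformly within $O(\varepsilon)$ of $1/\Gamma(-\alpha)>0$. Hence $f_0>0$ for small $\varepsilon$. Then $\varphi\in\cB$, with
$$
d=v=0,\qquad\nu(x)=\int_x^\infty y^{-1-\alpha}f_0(\omega\log y)\dd y.
$$
Also $\varphi(\infty)=\infty$ and $W_0^\varphi=V$. Since $P$ is not constant, $s^{-\beta}\varphi(s)$ is a nonconstant periodic function of $\log s$, and $f_0$ is not constant.

\smallskip
\emph{Step 2: $\varphi$ is balanced.} For small $\varepsilon$ we have $C=C(x)>0$. By \eqref{series} and its derivative,
$$
CW_C(x)=\Psi_0,\qquad C^2W_C^{*2}(x)=\Psi_1-\Psi_0.
$$
So \eqref{eqs} holds for all $x$, with $a=1+\Psi_0$ and $\kappa=(\Psi_1-\Psi_0)/\Psi_0^2$. Here $0<\kappa<1$ because $W_C$ is strictly increasing. Choosing $\cD$ with large $\zeta$, and then $\varepsilon$ small, makes $a>a_0$.

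\smallskip
\emph{Step 3: the batch distribution.} Define $r_i$ by \eqref{batch} with $f=cf_0$, where $c$ makes the sum equal to one. For $z=\ee^{-s}$ and $s\downarrow0$,
$$
(1-\ee^{-s})\Phi(s)=\frac{\E\chi(s\varsigma)}{\E\varsigma}-\chi(s)+\E\chi(\theta S)
=\frac{\E\chi(s\varsigma)}{\E\varsigma}+O(s^2).
$$
The ratio of the values of the integrand in \eqref{levy} at $x\in[i,i+1]$ and at $i$ tends to one as $i\to\infty$, uniformly in $s$. Any bounded range of $x$ or $i$ contributes $O(s^2)=o(s\varphi(s))$. Therefore $\E\chi(s\varsigma)\sim cs\varphi(s)$, and
$$
\Phi(s)\sim c\,\varphi(s)/\E\varsigma\qquad(s\downarrow0).
$$

By periodicity, $\cS=\{\varphi^x:x>0\}$. These functions are unbounded and $(a,\kappa)$-balanced, so Proposition \ref{reduce} gives (ii). None of them is a power, so \eqref{DA} excludes stable attraction with index in $(1,2]$. Finally, $\E\chi(s\xi)=O(s^\alpha)$ implies $\Pr\{\xi>x\}=O(x^{-\alpha})$, which excludes the indices in $(0,1]$. This proves (i). \qed

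\section{Proofs}\label{S8}

\subsection*{Proof of Lemma \ref{zero}}
Write $\sigma=\ii\omega$ and $y=\zeta/\omega$. Negative frequencies are handled by complex conjugation.

\smallskip
\emph{Step 1: small $y$.} For large $\omega$, Stirling's formula gives $|\Gamma(w+\beta)/\Gamma(w)|\ge\omega^\beta/2$ whenever $\operatorname{Re}w\ge1$ and $\operatorname{Im}w=\omega$. Hence
$$
\Big|\frac{\zeta^{(k-1)\beta}\,\Gamma(1+\beta+\sigma)}{\Gamma(1+k\beta+\sigma)}\Big|\le(2y^\beta)^{k-1},\qquad k\ge1.
$$
This proves (c) for every closed disc in the quadrant. If $m\ge2$, then $|k(k-m)|\le k^2(m-1)$. So there is $y_0\in(0,1)$, depending only on $\beta$, such that for $y\le y_0$ the term $k=1$ in $D$ exceeds the sum of the others in modulus. Thus
\begin{equation}\label{high}
D(\ii\omega,\zeta)\ne0\qquad\text{if $\omega$ is large, $m\ge2$ and $y\le y_0$.}
\end{equation}

\smallskip
\emph{Step 2: an integral representation.} The function $H(\zeta)=E_\beta(\zeta^\beta)$ has Laplace transform $w^{\beta-1}/(w^\beta-1)$. Cauchy's formula in the plane slit along the negative axis gives
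\begin{equation}\label{cauchy}
\frac{w^{\beta-1}}{w^\beta-1}=\frac1{\beta(w-1)}-\int_0^\infty\frac{K(u)}{w+u}\dd u,
\end{equation}
where
$$
K(u)=\frac{\sin\pi\beta}{\pi}\cdot\frac{u^{\beta-1}}{u^{2\beta}-2u^\beta\cos\pi\beta+1}
$$
is positive and integrable. Consequently
\begin{equation}\label{ML}
H(\zeta)=\frac{\ee^\zeta}\beta-\int_0^\infty\ee^{-u\zeta}K(u)\dd u.
\end{equation}
By the beta integral,
$$
A(\zeta):=\Gamma(1+\sigma)\sum_{k\ge0}\frac{\zeta^{k\beta}}{\Gamma(1+k\beta+\sigma)}
=H(0)+\zeta\int_0^1(1-t)^\sigma H'(\zeta t)\dd t.
$$
We insert \eqref{ML} and use the identity
$$
\zeta\int_0^1(1-t)^\sigma\ee^{\zeta t}\dd t=\Gamma(1+\sigma)\ee^\zeta\zeta^{-\sigma}-\zeta\int_0^\infty(1+t)^\sigma\ee^{-\zeta t}\dd t.
$$
The result is
\begin{equation}\label{A}
A(\zeta)=\beta^{-1}\Gamma(1+\sigma)\ee^\zeta\zeta^{-\sigma}+Y_\omega(y),
\end{equation}
where
\begin{align*}
Y_\omega(y)={}&\frac1\beta\Big[1-y\int_0^\infty(1+t/\omega)^{\ii\omega}\ee^{-yt}\dd t\Big]\\
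&-\int_0^\infty\Big[1-uy\int_0^\omega(1-t/\omega)^{\ii\omega}\ee^{-uyt}\dd t\Big]K(u)\dd u.
\end{align*}

Both brackets are holomorphic in $\operatorname{Re}y>0$ and bounded by $1+|y|/\operatorname{Re}y$. As $\omega\to\infty$ they tend to $\ii/(\ii-y)$ and $\ii/(\ii+uy)$, respectively. Dominated convergence and \eqref{cauchy} with $w=\ii/y$ give
$$
Y_\omega(y)\longrightarrow Y(y)=\frac1{1-(-\ii y)^\beta}.
$$
By Vitali's theorem the convergence is locally uniform, together with all derivatives. Note that $Y'(y)\ne0$ for $y>0$.

\smallskip
\emph{Step 3: asymptotics of $D$.} Let $\vartheta=\zeta\,\partial/\partial\zeta$. By \eqref{ML},
$$
\beta m=\frac{\vartheta^2H}{\vartheta H}=\zeta+O(1)\qquad(\zeta\to\infty).
$$
Also
$$
D(\sigma,\zeta)=\frac{g(\sigma)}{\beta^2\Gamma(1+\sigma)}\,(\vartheta^2A-\beta m\,\vartheta A).
$$
Let $\omega\to\infty$ with $y$ in a compact subset of $(0,\infty)$. The operator $\vartheta^2-\beta m\vartheta$ multiplies the first term of \eqref{A} by
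$$
(\zeta-\sigma)^2+\zeta-\beta m(\zeta-\sigma)=-\sigma(\zeta-\sigma)(1+o(1)).
$$
It sends the second term to $-\zeta yY'(y)(1+o(1))$. Applying Stirling's formula to $\Gamma(1+\ii\omega)$, we obtain, uniformly in such $y$,
\begin{equation}\label{Dasym}
D(\ii\omega,\zeta)=-\frac{g(\sigma)\,\zeta yY'(y)}{\beta^2\Gamma(1+\sigma)}
\Big[1+o(1)+b(y)\,\ee^{h(\omega,\zeta)}(1+o(1))\Big],
\end{equation}
where
\begin{align*}
h(\omega,\zeta)&=\zeta-\frac{\pi\omega}2+\frac32\log\omega-\ii\omega\Big(1+\log\frac\zeta\omega\Big),\\
b(y)&=\frac{\sqrt{2\pi}\,\ee^{\ii\pi/4}\,\ii(y-\ii)}{\beta y^2Y'(y)}\ne0.
\end{align*}
The factor in front of the bracket in \eqref{Dasym} is continuous and never vanishes.

\smallskip
\emph{Step 4: choice of the disc.} On the curve
$$
\zeta=\frac{\pi\omega}2-\frac32\log\omega-\log|b(\pi/2)|
$$
we have $|b(\pi/2)\ee^h|=1$. As $\omega\to\infty$ along it, $y\to\pi/2$ and $\operatorname{Im}h\to-\infty$. So the curve contains points $(\omega_l,\zeta_l)$ with $\omega_l\to\infty$ at which $b(\pi/2)\ee^h=-1$.

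Expand $h$ to first order at these points. At $(\omega_l+t_1,\zeta_l+t_2)$, the bracket in \eqref{Dasym} then converges, locally uniformly in $(t_1,t_2)\in\mathbb R^2$, to
$$
1-\exp\Big\{-\Big(\frac\pi2+\ii\log\frac\pi2\Big)t_1+\Big(1-\frac{2\ii}\pi\Big)t_2\Big\}.
$$
The exponent is a real linear map $\mathbb R^2\to\mathbb C$ with determinant $1+\log(\pi/2)\ne0$. Hence the limit does not vanish on a small circle about the origin and has winding number $\pm1$ along it. Let $\cD$ be the disc of the same radius about $(\omega_l,\zeta_l)$. For large $l$, (a) follows.

For (b), take $n\ge2$ and replace $\omega$ by $n\omega$. For large $l$ the new value of $y$ is at most $1$, and $m\ge2$. If $y\le y_0$, use \eqref{high}. If $y_0\le y\le1$, then $\ee^h\to0$ uniformly because $1<\pi/2$, and the bracket in \eqref{Dasym} tends to one. \qed

\subsection*{Proof of Lemma \ref{hopf}}
\emph{Step 1: convolution as a map on $X$.} For $\eta\ge\beta$ and $P\in X$, write
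$$
[\eta,P](x)=\frac{x^\eta P(\omega\log x)}{\Gamma(1+\eta)}.
$$
By the beta integral, $[\eta,P]*[\beta,\widetilde P]=[\eta+\beta,\Lambda_\eta(P,\widetilde P)]$. Here the bilinear map $\Lambda_\eta$ sends $(\ee^{\ii lt},\ee^{\ii nt})$ to $b_{ln}\ee^{\ii(l+n)t}$, with
$$
b_{ln}=\frac{\Gamma(1+\eta+\ii l\omega)\,\Gamma(1+\beta+\ii n\omega)\,\Gamma(1+\eta+\beta)}
{\Gamma(1+\eta+\beta+\ii(l+n)\omega)\,\Gamma(1+\eta)\,\Gamma(1+\beta)}.
$$
If $Z$ has the beta distribution with parameters $(\beta,1+\eta)$, then
$$
b_{ln}=(1+\ii n\omega/\beta)\,\E\big[Z^{\ii n\omega}(1-Z)^{\ii l\omega}\big].
$$
There is a symmetric formula with the factor $1+\ii l\omega/\eta$. Thus $|b_{ln}|\le1+\omega\min(|l|,|n|)/\beta$, and
\begin{equation}\label{mult}
\frac{(1+|l+n|)^5\,|b_{ln}|}{(1+|l|)^5(1+|n|)^5}\le\frac{32(1+\omega/\beta)}{(1+\min(|l|,|n|))^4}.
\end{equation}
So $\Lambda_\eta:X\times X\to X$ has norm at most $32(1+\omega/\beta)$ for every $\eta\ge\beta$.

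Fix $\eta$. When one index is fixed and the other tends to infinity, $b_{ln}\to0$ by Stirling's formula. The left side of \eqref{mult} therefore tends to zero as $|l|+|n|\to\infty$, uniformly on $\cD$. Since each $b_{ln}$ is continuous in $\omega$, the map $\Lambda_\eta$ is continuous in $\omega$ in norm.

Put $\Pi_1(P)=P$ and $\Pi_{k+1}(P)=\Lambda_{k\beta}(\Pi_k(P),P)$, so that $V^{*k}=[k\beta,\Pi_k(P)]$. As functions of $t=\omega\log x$, the sums \eqref{Psi} are
$$
\Psi_j(P,Q)=\sum_{k\ge1}\frac{k^jQ^k\,\Pi_k(P)}{\Gamma(1+k\beta)}.
$$
The norms of the multilinear maps here grow at most exponentially in $k$. Hence the series and their derivatives converge uniformly on bounded subsets of $X\times X$. So $\Psi_j$ is smooth in $(P,Q)$, and it and its derivatives are jointly continuous in $(P,Q,\omega)$.

\smallskip
\emph{Step 2: linearization.} At $(P,Q)=(1,\zeta^\beta)$ both $\Psi_j$ are constant functions, and $1+\Psi_0=E_\beta(\zeta^\beta)$. A variation $x^{\beta+\sigma}/\Gamma(1+\beta)$ of $V$ has Laplace--Stieltjes transform $g(\sigma)s^{-\beta-\sigma}$. It therefore produces the variation
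$$
\frac{k\,g(\sigma)\,x^{k\beta+\sigma}}{\Gamma(1+k\beta+\sigma)}
$$
of $V^{*k}$. Consequently the derivative of $\Psi_j$ in the direction $(u,\zeta^\beta w)$ has $n$th Fourier coefficient
\begin{equation}\label{lin}
g(\ii n\omega)G_{j+1}(\ii n\omega)\,\widehat u_n+G_{j+1}(0)\,\widehat w_n.
\end{equation}
In the combination $\Psi_1-m\Psi_0$ the terms with $w$ cancel, leaving $D(\ii n\omega,\zeta)\widehat u_n$.

\smallskip
\emph{Step 3: reduction to one complex equation.} Let $X_k\subset X$ consist of the functions whose Fourier coefficients vanish for $|n|<k$. For $u\in X_2$ and $w\in X_1$, set
$$
P=1+\varepsilon(2\cos t+u),\qquad Q=\zeta^\beta(1+\varepsilon w),\qquad
\Theta_j=\frac{\Psi_j(P,Q)-\Psi_j(1,\zeta^\beta)}\varepsilon.
$$
By Step 1, $\Theta_j$ and its derivative in $(u,w)$ extend continuously to $\varepsilon=0$. We require the projection of $\Theta_0$ on $X_1$ and the projection of $\Theta_1-m\Theta_0$ on $X_2$ to vanish.

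At $\varepsilon=0$ this is an affine triangular system for $(u,w)$, by \eqref{lin}. Its diagonal multipliers are $G_1(0)>0$ and $D(\ii n\omega,\zeta)$, $|n|\ge2$. By Lemma \ref{zero}(c), all its multipliers are bounded, and
$$
D(\ii n\omega,\zeta)\longrightarrow\frac{(1-m)\zeta^\beta}{\Gamma(1+\beta)}\ne0\qquad(|n|\to\infty).
$$
Together with Lemma \ref{zero}(b), this shows that the linear part has a bounded inverse, uniformly on $\cD$. The implicit function theorem with parameters gives, for small $|\varepsilon|$, a bounded solution $(u,w)$ that is continuous in $(\varepsilon,\omega,\zeta)$ with $(\omega,\zeta)$ ranging over all of $\cD$.

It remains to annihilate the first Fourier coefficient of $\Theta_1-m\Theta_0$. Along the solution just found, this coefficient is a continuous complex function of $(\varepsilon,\omega,\zeta)$, equal to $D(\ii\omega,\zeta)$ at $\varepsilon=0$. By Lemma \ref{zero}(a), its winding number along $\partial\cD$ is nonzero for small $\varepsilon$. So it vanishes at some point of $\cD$. Since the functions are real, the coefficient of index $-1$ vanishes there too. At this point $\Psi_0$ and $\Psi_1$ are constant, and the stated estimates follow from the boundedness of $(u,w)$. \qed

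\end{document}
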